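\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}
\newcommand{\one}{\mathbf 1}
\newcommand{\bV}{\mathbf V}
\newcommand{\Fl}{\mathsf F}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Error Floor of Sign-Based Majority Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On heterogeneous data, majority voting over randomized signs leaves a nonzero gradient. Existing analyses bound this floor by $O(d/\sqrt n)$ in the $\ell_1$-norm, where $d$ is the dimension and $n$ is the number of workers. A recent three-worker example shows that the floor is positive. We compute it exactly for every odd $n\ge3$, every $d$, every gradient bound $G$, and every quantization radius $R\ge G$. As $n$ grows, it is asymptotic to $0.0053\ldots dG/n$ for $R=4G$ and to $0.078\ldots dG/n^{3/4}$ for $R=G$. The exponent $3/4$ cannot occur at a biased equilibrium. It comes from iterates that keep moving, and it appears already for convex objectives in two dimensions. We also determine the order of the $\ell_2$ floor. Finally, we show that the best $\ell_1$ rate obtainable in $K$ iterations by tuning the radius and the step size is $\Theta(d^{4/5}n^{-2/5}K^{-1/5})$.
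\end{abstract}

\section{Introduction}
We consider the smooth distributed problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),
\end{equation}
where worker $j$ sees only stochastic gradients of $f_j$. The local objectives may differ, and their partial derivatives are bounded by $G$.

Majority voting needs one bit per coordinate in each direction \citep{bernstein2018}. Since a vote over plain signs can fail when the $f_j$ differ \citep{chen2020}, later methods encode a local estimate $v\in[-R,R]$ as a random sign with mean $v/R$ \citep{jin2020}. With momentum, \citet{sun2023} proved an $\ell_1$ guarantee of $O(dK^{-1/4}+d/\sqrt n)$. The bound $O(\sqrt{d/K}+d/\sqrt n)$ was then obtained for the variance-reduced method SSVR-MV with $R=4G$ \citep{jiang2024} and for the momentum method MVSM with $R=G$ \citep{jiang2025}. The term $d/\sqrt n$ stayed the same throughout.

\citet{jiang2026} showed that some such term is necessary. In their example, three workers with exact gradients, $G=1$ and $R=4$ have a limiting gradient of at least $1/1542$, because the expected vote vanishes at a point other than the minimizer. They then replace the vote by a gradient tracker at the server. Their example raises a question about the vote itself. \emph{How high can the floor be, and is a displaced equilibrium the worst case?}

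We answer both parts. At an equilibrium, every partial derivative is $O(G/n)$. However, a biased vote can also carry the iterate quickly up a long, gentle slope. The iterate then spends a comparable time descending a much steeper slope, on which the vote is correct but weak. The best such cycle gives the floor exactly. For $R=G$, it is worse than every equilibrium by a factor of order $n^{1/4}$. Table~\ref{tab} lists the main cases.

\begin{table}[ht]
\centering
\caption{Worst-case floors for $G=1$ and large odd $n$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $R=G$ (MVSM) & $R=4G$ (SSVR-MV)\\
\midrule
$\ell_1$, earlier bound & $O(d\,n^{-1/2})$ & $O(d\,n^{-1/2})$\\
\midrule
$\ell_1$ & $\sim0.078\ldots d\,n^{-3/4}$ & $\sim0.0053\ldots d\,n^{-1}$\\
$\ell_2$, $d\ge n^{3/2}$ & $\Theta(\sqrt d\,n^{-1/2})$ & $\Theta(\sqrt d\,n^{-3/4})$\\
convex, $d=1$ & $\Theta(n^{-1})$ & $\Theta(n^{-1})$\\
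\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item Theorem~\ref{thm:exact} gives the $\ell_1$ floor as an explicit finite-dimensional optimization problem. Its value is the same with or without momentum and variance reduction. In the setting of \citet{jiang2026}, it equals $(\sqrt{17}-4)^2/3\approx1/198$.
\item We evaluate the $\ell_1$ and $\ell_2$ floors up to universal constants for all parameters, and find the leading $\ell_1$ constants for both radii in use. One ingredient is a sharp inequality between the mean and the majority of independent signs.
\item We prove finite-horizon upper and lower bounds that match for $R\ge2G$. With a growing radius the vote converges at rate $K^{-1/5}$, which improves the $K^{-1/8}$ rate of \citet{jin2020}. No radius and constant step size give a better rate.
\end{itemize}

\section{Assumptions}
Let $g_j(x;\xi)$ be the stochastic gradient of worker $j$, and let $v_t^j$ be the estimate that this worker quantizes at iteration $t$.

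\begin{assumption}\label{a1}
We have $f(x_1)-\inf f\le\Delta<\infty$. For all $j,x,y$,
\[
\E_\xi g_j(x;\xi)=\nabla f_j(x),\qquad
\norminf{\nabla f_j(x)}\le G,\qquad
\norm{\nabla f_j(x)-\nabla f_j(y)}\le L\norm{x-y}.
\]
Samples are independent across workers and iterations.
\end{assumption}

\begin{assumption}\label{a2}
The number of workers $n\ge3$ is odd, $R\ge G$, and $\norminf{v_t^j}\le R$ almost surely.
\end{assumption}

\noindent\textbf{Remark:} Odd $n$ excludes ties. If $\norminf{g_j(x;\xi)}\le G$, the bound on $v_t^j$ holds for MVSM with $R=G$ and for SSVR-MV with $R=4G$. Mean-squared smoothness is not needed.

We write $u=G/R\in(0,1]$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

\section{The exact floor}
We first express the expected vote as a polynomial in the local gradients. We then find the worst trajectory that this polynomial permits.

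\subsection{The method and its expected vote}
\paragraph{The voting methods.}
Fix $\beta\in(0,1]$ and $\gamma\in\{0,1-\beta\}$. Worker $j$ sets $v_1^j=g_j(x_1;\xi_1^j)$ and
\begin{equation}
v_t^j=(1-\beta)v_{t-1}^j+\beta g_j(x_t;\xi_t^j)
+\gamma\,[g_j(x_t;\xi_t^j)-g_j(x_{t-1};\xi_t^j)].
\label{eq:est}
\end{equation}
It sends a vector $q_t^j$ of independently drawn signs with mean $v_t^j/R$. The update is
\begin{equation}
s_t=\Sign\Bigl(\sum_{j=1}^nq_t^j\Bigr),\qquad x_{t+1}=x_t-\eta s_t,
\end{equation}
and the output is $x_\tau$, with $\tau$ independent and uniform on $\{1,\dots,K\}$. The case $\gamma=1-\beta$ is SSVR-MV Option~1, the case $\gamma=0$ is MVSM-v1, and $\beta=1$ is the method of \citet{jin2020}.

Let $\eta$ depend on $K$, with $\eta\to0$ and $\eta K\to\infty$. For $p\in\{1,2\}$, the \emph{floor} is
\[
\Fl_p=\sup\ \limsup_{K\to\infty}\E\lVert\nabla f(x_\tau)\rVert_p,
\]
where the supremum is over instances satisfying Assumptions~\ref{a1} and~\ref{a2}. We write $\Fl_p^{\rm cvx}$ when every $f_j$ must also be convex.

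\paragraph{Uphill and downhill profiles.}
A \emph{profile} is a vector $m\in[-u,u]^n$, with average $\bar m$. For independent signs $q_j$ with means $m_j$, let
\[
V(m)=\E\Sign(q_1+\dots+q_n).
\]
At a point $x$, coordinate $k$ has the profile $(\partial_kf_j(x)/R)_j$, whose average is $\partial_kf(x)/R$. Applying $V$ in each coordinate gives a vector $\bV(x)$. We call $m$ \emph{uphill} if $\bar mV(m)<0$ and \emph{downhill} if $\bar mV(m)>0$.

\subsection{The worst trajectory}
\begin{theorem}\label{thm:exact}
Under Assumptions~\ref{a1} and~\ref{a2}, $\Fl_1=dR\,\Gamma$, where
\begin{equation}
\Gamma=\sup\frac{ab\,(v+w)}{av+bw}
=\min_{\lambda\ge0}\ \max_{m\in[-u,u]^n}\bigl\{|\bar m|-\lambda\bar mV(m)\bigr\}.
\label{eq:Gamma}
\end{equation}
The supremum is over uphill profiles $m$ and downhill profiles $m'$, with $a=|\bar m|$, $v=|V(m)|$, $b=|\bar m'|$ and $w=|V(m')|$. The floor is approached by bounded local objectives with exact gradients, started at a global minimizer of $f$.
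\end{theorem}

\begin{proof}[Construction and intuition]
Take a periodic function of one variable that rises with slope $Ra$ and falls with slope $Rb$. Split its derivative among the workers according to $m$ on the rise and $m'$ on the fall, with signs chosen so that the expected step always points right. The two speeds are $v$ and $w$, so the two phases take times proportional to $1/(av)$ and $1/(bw)$. The time average of $|f'|/R$ is then the fraction in \eqref{eq:Gamma}. Appendix~\ref{app:exact} makes this rigorous and proves the matching upper bound.
\end{proof}

\begin{corollary}\label{cor:three}
For $n=3$ and $R=4G$, we have $\Fl_1=(\sqrt{17}-4)^2\,dG/3$.
\end{corollary}

\section{The size of the floor}
The floor depends on how much uphill work $-\bar mV(m)$ one coordinate can do. Define
\[
P=\frac{u^6}{n\sqrt{1+n(1-u)}},\qquad
\zeta=\frac{\sqrt P}{n^{1/4}},\qquad
\varphi(z)=\frac{z^2}{|z|+n^{-1/2}}.
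\]

\begin{lemma}\label{lem:vote}
The following hold for all odd $n\ge3$ and all $u\in(0,1]$.
\begin{enumerate}
\item[(a)] Every profile satisfies $\bar mV(m)\ge c\,\varphi(\bar m)-CP$.
\item[(b)] If $\bar m\ge Cu^3/n$, then $V(m)>0$.
\item[(c)] Some profile satisfies $\bar m\ge cu^3/n$, $\ \bar mV(m)\le-cP$, and $m_j-\bar m\ge-u$ for all $j$.
\end{enumerate}
\end{lemma}

For $u=1$, part (b) reflects the classical fact that a sum of independent Bernoulli variables has its median within one of its mean \citep{jogdeo1968}. For this radius we also find the largest possible uphill work.

\begin{lemma}\label{lem:sharp}
If $S$ is a sum of an odd number of independent signs with arbitrary means, then
\[
\E S\cdot\E\Sign(S)\ge-\kappa,\qquad
\kappa=\max_{\theta\ge1/2}(2\theta-1)(2e^{-\theta}-1)=0.01959\ldots
\]
The constant $\kappa$ is best possible.
\end{lemma}

\subsection{The $\ell_1$ floor}
\begin{theorem}\label{thm:l1}
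Under Assumptions~\ref{a1} and~\ref{a2},
\begin{equation}
\Fl_1\asymp dR\zeta=\frac{dG^3}{nR^2}\Bigl(1-\frac GR+\frac1n\Bigr)^{-1/4}.
\label{eq:order}
\end{equation}
As $n\to\infty$ with $R/G$ fixed,
\begin{align}
\Fl_1&\sim\tfrac12(\pi/2)^{1/4}\sqrt\kappa\;\frac{dG}{n^{3/4}}&&\text{if }R=G,\label{eq:sharp1}\\
\Fl_1&\sim\frac{\bigl(R-\sqrt{R^2-G^2}\bigr)^2}{3G}\cdot\frac dn&&\text{if }R\ge1.01\,G.\label{eq:sharp2}
\end{align}
\end{theorem}

\noindent\textbf{Remark:} The error-probability bound of \citet{jin2020} favors the smallest admissible radius. In the worst case, doubling that radius lowers the floor by a factor of order $n^{1/4}$. The reason is that $R=G$ allows almost deterministic signs, and these can produce a wrong vote with a constant margin.

\subsection{The $\ell_2$ floor and convex objectives}
Convexity rules out the periodic example. With two or more coordinates, however, climbing and descending can happen at the same time.

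\begin{theorem}\label{thm:l2}
Under Assumptions~\ref{a1} and~\ref{a2}, $\Fl_1^{\rm cvx}\asymp G^3/(nR^2)$ for $d=1$. For $d\ge2$,
\[
\Fl_1^{\rm cvx}\asymp\Fl_1,\qquad
\Fl_2^{\rm cvx}\asymp\Fl_2\asymp R\Bigl(\sqrt d\,\zeta+\min\bigl\{dP,\sqrt{udP}\bigr\}\Bigr).
\]
For even $d$, \eqref{eq:sharp1} also holds for $\Fl_1^{\rm cvx}$.
\end{theorem}

\noindent\textbf{Remark:} In these examples, the large partial derivatives lie in coordinates on which all workers agree. Disagreement in the other coordinates sustains them. Independent copies of a one-dimensional example therefore do not give the $\ell_2$ floor when $d$ is large.

\section{Finite-horizon guarantees}
A larger radius lowers the floor but weakens each vote. The next theorem quantifies both effects. Let $A=\Delta/(\eta K)+L\eta d$.

\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{a1} and~\ref{a2} with $\beta=1$, for all $\eta>0$ and $K\ge1$,
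\begin{equation}
\E\normone{\nabla f(x_\tau)}\le C\Bigl(A+\frac{\sqrt{dRA}}{n^{1/4}}+dR\zeta\Bigr).
\label{eq:upper}
\end{equation}
Conversely, for every $R\ge G$, $\eta$, $K$ and $\beta$, there is a convex instance with exact gradients on which SSVR-MV Option~1 satisfies
\begin{equation}
\E\normone{\nabla f(x_\tau)}\ge c\min\Bigl\{A+\frac{\sqrt{dRA}}{n^{1/4}}+\frac{dG^3}{nR^2},\ dG,\ \sqrt{dL\Delta}\Bigr\}.
\label{eq:lower}
\end{equation}
\end{theorem}

Up to a constant, the last two entries of the minimum bound the gradient at $x_1$. For $R\ge2G$, the first entry matches \eqref{eq:upper}.

\begin{corollary}\label{cor:rate}
Suppose also that $\norminf{g_j(x;\xi)}\le G$. For all sufficiently large $K$, the worst-case value of $\E\normone{\nabla f(x_\tau)}$ for SSVR-MV Option~1, minimized over $\beta$, $\eta$ and admissible $R\ge G$, has order
\[
\Bigl(\frac{d^4G^3L\Delta}{n^2K}\Bigr)^{1/5}.
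\]
This order is attained by $\beta=1$, $\eta=\sqrt{\Delta/(LdK)}$ and $R=G\,\bigl(dG^2K/(n^3L\Delta)\bigr)^{1/10}$.
\end{corollary}

\noindent\textbf{Remark:} Local variance reduction therefore does not improve the worst-case rate of this vote. No tuning reaches the $K^{-1/3}$ rate of the server tracker in \citet{jiang2026}.

\begin{thebibliography}{99}
\bibitem[Bernstein et al.(2018)]{bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem[Chen et al.(2020)]{chen2020}
X.~Chen, T.~Chen, H.~Sun, Z.~S. Wu, and M.~Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. \emph{NeurIPS}, 2020.
\bibitem[Choi(1994)]{choi1994}
K.~P. Choi. On the medians of gamma distributions and an equation of Ramanujan. \emph{Proc. Amer. Math. Soc.}, 121:245--251, 1994.
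\bibitem[Hoeffding(1956)]{hoeffding1956}
W.~Hoeffding. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 27:713--721, 1956.
\bibitem[Jiang et al.(2024)]{jiang2024}
W.~Jiang, S.~Yang, W.~Yang, and L.~Zhang. Efficient sign-based optimization: Accelerating convergence via variance reduction. \emph{NeurIPS}, 2024.
\bibitem[Jiang et al.(2025)]{jiang2025}
W.~Jiang, D.~Yu, S.~Yang, W.~Yang, Z.~Li, and L.~Zhang. Better convergence guarantees for sign-based momentum methods. arXiv:2507.12091, 2025.
\bibitem[Jiang et al.(2026)]{jiang2026}
W.~Jiang, Z.~Li, and L.~Zhang. Revisiting distributed sign-based variance reduction. arXiv:2609.18656, 2026.
\bibitem[Jin et al.(2020)]{jin2020}
R.~Jin, Y.~Huang, X.~He, H.~Dai, and T.~Wu. Stochastic-Sign SGD for federated learning with theoretical guarantees. arXiv:2002.10940, 2020.
\bibitem[Jogdeo and Samuels(1968)]{jogdeo1968}
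K.~Jogdeo and S.~M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. \emph{Ann. Math. Statist.}, 39:1191--1195, 1968.
\bibitem[Karimireddy et al.(2019)]{karimireddy2019}
S.~P. Karimireddy, Q.~Rebjock, S.~Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem[Kushner and Yin(2003)]{kushner2003}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, 2003.
\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Petrov(1975)]{petrov1975}
V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\end{thebibliography}

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proofs for the exact floor}\label{app:exact}
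Write $S=\sum_jq_j$. On $[-1,1]^n$, the function $V$ is an odd, symmetric, multilinear polynomial with
\[
\partial_jV=\Pr(S-q_j=0)\in[0,1].
\]
Let $c_1=\partial_jV(0)$. For fair signs, $nc_1=\E|S|$, which is at most $\sqrt n$ and asymptotic to $\sqrt{2n/\pi}$. Hence, for $0<z\le1$,
\begin{equation}
0<V(z\one)=nc_1\int_0^z(1-y^2)^{(n-1)/2}\,dy\le\min\{1,\sqrt n\,z\}.
\label{eq:unan}
\end{equation}

\subsection{Averaging along the trajectory}
We use the test-function method of stochastic approximation \citep{kushner2003}. The example of \citet{jiang2026} uses it with the functions $x$ and $x^2$.

\begin{lemma}\label{lem:avg}
Let $\Phi$ be $L_\Phi$-smooth with $\norminf{\nabla\Phi}\le G_\Phi$. Then
\[
\Bigl|\E\langle\nabla\Phi(x_\tau),\bV(x_\tau)\rangle
-\frac{\Phi(x_1)-\E\Phi(x_{K+1})}{\eta K}\Bigr|\le\frac{L_\Phi\eta d}2+\rho,
\]
where $\rho\to0$ as $K\to\infty$ and $\eta\to0$. If $\beta=1$, then $\rho=0$.
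\end{lemma}

\begin{proof}
Smoothness and telescoping give the inequality with $s_\tau$ in place of $\bV(x_\tau)$ and $\rho=0$. Let $\E_r$ condition on everything before the samples of iteration $r$. If $\beta=1$, multilinearity gives $\E_ts_t=\bV(x_t)$, and we are done.

Otherwise, fix a lag $\ell\ge1$ and extend the run by $\ell$ steps. We remove the samples one iteration at a time. For $t\le r\le t+\ell$, put
\[
\alpha_r=(1-\beta)^{t+\ell-r},\qquad
y_r^j=\alpha_rv_r^j+(1-\alpha_r)\nabla f_j(x_r)\in[-R,R]^d.
\]
Let $\bV[y]$ be the expected vote for inputs $y^1,\dots,y^n$. Given the estimates, $s_{t+\ell}$ has mean $\bV[y_{t+\ell}]$. For $r>t$, recursion \eqref{eq:est} gives
\[
\E_ry_r^j-y_{r-1}^j=(1-\alpha_{r-1}+\alpha_r\gamma)\,[\nabla f_j(x_r)-\nabla f_j(x_{r-1})].
\]
The scalar factor lies in $[0,1]$, so this vector has $\ell_1$-norm at most $L\eta d$. The $y_r^j$ are conditionally independent across workers, so $\E_r\bV[y_r]=\bV[\E_ry_r]$. Since $|\partial_jV|\le1$,
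\[
\normone{\E_r\bV[y_r]-\bV[y_{r-1}]}\le\frac{nL\eta d}R,\qquad
\normone{\bV[y_t]-\bV(x_t)}\le2nd(1-\beta)^\ell.
\]
Also $|\langle\nabla\Phi(x_{t+\ell})-\nabla\Phi(x_t),s_{t+\ell}\rangle|\le\ell L_\Phi\eta d$. Therefore
\[
\bigl|\E\langle\nabla\Phi(x_{t+\ell}),s_{t+\ell}\rangle-\E\langle\nabla\Phi(x_t),\bV(x_t)\rangle\bigr|
\le\ell\eta d\Bigl(L_\Phi+\frac{nLG_\Phi}R\Bigr)+2ndG_\Phi(1-\beta)^\ell.
\]
Shifting the time average by $\ell$ costs at most $2\ell dG_\Phi/K$. Let $K\to\infty$ and $\eta\to0$, and then let $\ell\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph{The two formulas agree.}
Let $\Gamma$ be the supremum in \eqref{eq:Gamma}. Uphill profiles exist by Lemma~\ref{lem:vote}(c). The fraction is the average of $a$ and $b$ with weights proportional to $bw$ and $av$, so $\Gamma\le u$. The same weights average $\bar mV(m)$ to zero. Thus the maximum in \eqref{eq:Gamma} is at least $\Gamma$ for every $\lambda$.

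Conversely, the inequality $ab(v+w)\le\Gamma(av+bw)$ can be written as
\[
\frac{b-\Gamma}{bw}\le\frac{\Gamma-a}{av}.
\]
Let $\lambda$ be the supremum of the left side over downhill profiles. It is finite, and the profile $u\one$ shows that $\lambda\ge0$. Then
\begin{equation}
|\bar m|\le\Gamma+\lambda\bar mV(m)
\label{eq:cert}
\end{equation}
holds for all uphill and downhill profiles. These are dense in the cube, so \eqref{eq:cert} holds for every profile.

\paragraph{Upper bound.}
Summing \eqref{eq:cert} over coordinates gives
\[
\normone{\nabla f(x)}\le dR\Gamma+\lambda\langle\nabla f(x),\bV(x)\rangle.
\]
By Lemma~\ref{lem:avg} with $\Phi=f$, the expected inner product at $x_\tau$ is at most $A+\rho$, which tends to zero.

\paragraph{Lower bound.}
First let $d=1$, and fix an uphill $m$ and a downhill $m'$. Since $V$ is odd, we may assume $\bar m=a$, $V(m)=-v$, $\bar m'=-b$ and $V(m')=-w$. Let $o=-u\one$. By monotonicity, $V\le-\min\{v,w\}$ on the segments $[o,m]$ and $[o,m']$.

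Define a path of profiles $M(x)$ as follows. One block moves along
\[
o\to m\to o\to m'\to o,
\]
traversing each segment linearly over an interval of length $2G/L$. It pauses at $m$ for a length $T/a$ and at $m'$ for a length $T'/b$. For large $T$, choose $T'=T+O(1)$ so that $\bar M$ integrates to zero over the block. Concatenate $n$ blocks, shifting the workers cyclically each time, and extend periodically.

Each $M_j$ integrates to zero over a period. Hence $f_j(x)=R\int_0^xM_j$ is periodic, is $L$-smooth, and has $|f_j'|\le G$. With exact gradients, Assumption~\ref{a2} holds. Define, with integrals over one period,
\[
\Lambda=\frac{\int|\bar M|/|V(M)|}{\int1/|V(M)|},\qquad
\Phi'(x)=\frac{|\bar M(x)|-\Lambda}{V(M(x))}.
\]
The function $\Phi'$ is Lipschitz and periodic with mean zero, so $\Phi$ is bounded. Lemma~\ref{lem:avg} gives $\E|f'(x_\tau)|\to R\Lambda$ from every starting point. As $T\to\infty$,
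\[
\Lambda\to\frac{1/v+1/w}{1/(av)+1/(bw)}=\frac{ab(v+w)}{av+bw}.
\]
For general $d$, sum the objectives and the test function over the coordinates.\qed

\subsection{Proof of Corollary~\ref{cor:three}}
Here $u=1/4$. With $\mu=3\bar m$, we have $2V=\mu-m_1m_2m_3$. Let $r=\sqrt{17}-4$, which solves $u-2r=ur^2$, and put $\mu_*=ur^2$. The profile $(u,-r,-r)$ has $\mu=\mu_*$ and $V=0$. Thus $\Gamma\ge\mu_*/3$ by \eqref{eq:cert}.

The function $Q(\mu)=\mu^2-u\mu(u-\mu)^2/4$ is convex on $[0,3u]$. It satisfies $Q(\mu_*)=0$ and $0<Q'(\mu_*)<2\mu_*$. Take any profile with $\mu\ge0$.

If some entry is nonpositive, the product $m_1m_2m_3$ is positive only when exactly two entries are negative. By AM--GM it is then at most $u(u-\mu)^2/4$. Hence $2\mu V\ge Q(\mu)$. If all entries are positive, then
\[
2\mu V\ge\mu^2-\mu^4/27\ge\mu^2/2\ge2\mu_*(\mu-\mu_*)_+.
\]
In both cases $2\mu V\ge Q'(\mu_*)(\mu-\mu_*)$. Taking $\lambda=2/Q'(\mu_*)$ in \eqref{eq:Gamma} gives $\Gamma\le\mu_*/3$. Finally, $R\mu_*=Gr^2$.\qed

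\section{Proofs of the vote inequalities}
For a profile $m$, write
\[
\mu=\sum_jm_j,\qquad\sigma^2=\sum_j(1-m_j^2),\qquad\nu=\sum_jm_j(1-m_j^2).
\]
Note that $n(1-u)\le\sigma^2\le n$. We have $\E|q_j-m_j|^3\le2(1-m_j^2)$, so the Berry--Esseen theorem for independent summands \citep[Chapter~V]{petrov1975} gives
\begin{equation}
\bigl|V(m)-\erf\bigl(\mu/(\sqrt2\sigma)\bigr)\bigr|\le C_0/\sigma
\label{eq:BE}
\end{equation}
for a universal $C_0$. Put $B=5C_0$. If $\mu\ge2\sigma$, Chebyshev's inequality gives $V\ge1/2$. If $B\le\mu<2\sigma$, then \eqref{eq:BE} and the concavity of $\erf$ give $V\ge(0.47\mu-C_0)/\sigma$. Hence
\begin{equation}
V(m)\ge\tfrac14\min\{1,\mu/\sqrt n\}\qquad\text{whenever }\mu\ge B.
\label{eq:large}
\end{equation}

\subsection{An expansion near balance}
The next lemma is an Edgeworth expansion whose error remains proportional to $|\mu|+u^3$.

\begin{lemma}\label{lem:edge}
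If $\sigma\ge1$ and $|\mu|\le B'$, then
\[
V(m)=\sqrt{\frac2\pi}\,\frac1\sigma\Bigl(\mu+\frac\nu{3\sigma^2}\Bigr)+O\Bigl(\frac{|\mu|+u^3}{\sigma^3}\Bigr),
\]
where the implied constant depends only on $B'$.
\end{lemma}

\begin{proof}
For odd $S$, the Dirichlet kernel gives $\Sign(S)=\frac2\pi\int_0^{\pi/2}\frac{\sin S\vartheta}{\sin\vartheta}\,d\vartheta$. Put $t=\tan\vartheta$. Then $\E e^{iS\vartheta}=re^{i\psi}$, where
\[
r=\prod_j\bigl(1-(1-m_j^2)\sin^2\vartheta\bigr)^{1/2}\le e^{-\sigma^2\sin^2\vartheta/2},\qquad
\psi=\sum_j\arctan(m_jt).
\]
Thus $V=\frac2\pi\int_0^{\pi/2}r\,\frac{\sin\psi}{\sin\vartheta}\,d\vartheta$. Let $\varepsilon=|\mu|+u^3$. We have $|\nu|\le8\varepsilon\sigma^2$: use $|\nu|\le\sigma^2$ if $u>1/2$, and use $|\nu|\le|\mu|+nu^3$ with $n\le4\sigma^2/3$ otherwise.

\emph{The range $\vartheta\le\pi/4$.} Differentiation gives
\[
\psi'(\vartheta)=\mu+\nu t^2-t^4\sum_j\frac{m_j^3(1-m_j^2)}{1+m_j^2t^2}.
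\]
The last sum has absolute value at most $u^3\sigma^2$, so $\psi=\mu\vartheta+\nu\vartheta^3/3+O(\varepsilon\sigma^2\vartheta^5)$. Also $\log r=-\sigma^2\vartheta^2/2+O(\sigma^2\vartheta^4)$. It follows that
\begin{align*}
\frac{\sin\psi}{\sin\vartheta}&=\mu+\frac{\nu\vartheta^2}3+O\bigl(\varepsilon\vartheta^2(1+\sigma^2\vartheta^2)^3\bigr),\\
r&=e^{-\sigma^2\vartheta^2/2}+O\bigl(\sigma^2\vartheta^4e^{-c\sigma^2\vartheta^2}\bigr).
\end{align*}
Up to $O(\varepsilon\sigma^{-3})$, this range therefore contributes $\frac2\pi\int_0^\infty e^{-\sigma^2\vartheta^2/2}(\mu+\nu\vartheta^2/3)\,d\vartheta$. This integral is the stated main term.

\emph{The range $\vartheta>\pi/4$.} If $u>1/2$, then $r\le e^{-\sigma^2/4}=O(\varepsilon\sigma^{-3})$. If $u\le1/2$, then
\[
r\le(\cos^2\vartheta+u^2\sin^2\vartheta)^{3/2}\,(5/8)^{(n-3)/2}.
\]
When $ut>1$, the first factor is at most $3u^3$. When $ut\le1$, it is at most $3\cos^3\vartheta$, while $|\psi|\le|\mu|t+nu^3t^3\le n\varepsilon t^3$. In both cases
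\[
r|\sin\psi|\le3n\varepsilon(5/8)^{(n-3)/2}=O(\varepsilon\sigma^{-3}).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:vote}}
\paragraph{Parts (a) and (b).}
By oddness, assume $\mu\ge0$. For $\mu\ge B$, both claims follow from \eqref{eq:large}. Now let $\mu<B$, and note that $\varphi(\bar m)\le\mu^2n^{-3/2}$.

If $u>1/2$, part (b) is vacuous in this range once $C\ge8B$. By \eqref{eq:BE}, $V\ge-\min\{1,C_0/\sigma\}$, so $\bar mV\ge-CP$. Also $\varphi(\bar m)\le CP$. This proves (a).

If $u\le1/2$, we have
\[
V\ge\frac{c\mu-Cu^3}{\sqrt n}.
\]
For $n$ above a universal constant, this follows from Lemma~\ref{lem:edge}, since $\sigma^2\asymp n$ and $\nu\ge-nu^3$. For the remaining $n$, it follows from $V=c_1\mu+O(u^3)$. Part (b) is immediate. Multiplying by $\mu/n$ and using AM--GM gives $\bar mV\ge(c\mu^2-Cu^6)n^{-3/2}$, with new constants, which proves (a).

\paragraph{Part (c).}
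Let $C_1\ge16$ be a large universal constant, and first suppose $n\ge2C_1$. Put $u_1=\min\{u,1-C_1/n\}\ge u/2$. For $0\le k\le(n-1)/2$, the ratios $\varrho=k/(n-k)$ increase from $0$ to $1-2/(n+1)$ in steps of at most $4/n$. We can therefore choose $k$ with
\[
\frac{1-u_1}4\le1-\varrho\le\frac{1-u_1}2.
\]
Give $k$ workers the mean $u_1$ and the others the mean $-\varrho u_1$. Then $\mu=0$ and
\[
n(1-u_1)\le\sigma^2=n(1-\varrho u_1^2)\le3n(1-u_1),\qquad
\nu=-nu_1^3\varrho(1-\varrho)\le-\frac{u_1^3\sigma^2}{24}.
\]
Raise one negative entry by $u_1^3/200$. This makes $\mu=u_1^3/200$ and changes $\sigma^2$ and $\nu$ by at most $2\mu$. Lemma~\ref{lem:edge}, applied with $u_1$, gives
\[
V\le\sqrt{\frac2\pi}\,\frac{u_1^3}\sigma\Bigl(\frac1{200}-\frac1{72}+\frac C{C_1}\Bigr)\le-\frac{cu^3}{\sqrt{1+n(1-u)}}.
\]
Hence $\bar mV\le-cP$. The condition $m_j-\bar m\ge-u$ follows from $1-\varrho\ge4/n$.

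For $n<2C_1$, take $m=(u,-u/2,-u/2+\mu,0,\dots,0)$ with $\mu=u^3/(16n)$. The degree-three coefficients of majority equal $-c_1/(n-2)$ \citep[Theorem~5.19]{odonnell2014}. Since $m_1m_2m_3\ge u^3/8$, we get $V\le-c_1u^3/(16n)$. As $n$ is bounded, this proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:sharp}}
Assume $\mu=\E S>0$, and put $\theta=(1+\mu)/2$. Write $n=2k_0+1$, let $p_j=\Pr(q_j=1)$, and let $X$ count the positive signs. Then $\sum_jp_j=k_0+\theta$, and $-V=2F-1$ with $F=\Pr(X\le k_0)$. Adding two deterministic opposite signs does not change $S$. It therefore suffices to bound the maximum of $F$, with $\theta$ fixed, along a sequence $n\to\infty$.

We first use the reduction of \citet{hoeffding1956}. Among the maximizers, choose one with the least $\sum_jp_j^2$. For fixed $p_i+p_j$, the function $F$ is affine in $p_ip_j$. If $p_i\ne p_j$ both lie in $(0,1)$, its slope must vanish, and equalizing them contradicts our choice. Thus all entries in $(0,1)$ have a common value $p$. Suppose there are $N$ of them, and let $k_0-k$ be the number of entries equal to one. Then
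\[
F=\Pr(\mathrm{Bin}(N,p)\le k),\qquad Np=k+\theta.
\]
We may assume $F>0$, so $0\le k<N$.

No entry is zero. Otherwise, moving mass from an entry $p$ to a zero entry would increase $F$, because
\[
\frac{\Pr(\mathrm{Bin}(N,p)=k)}{\Pr(\mathrm{Bin}(N-1,p)=k)}=\frac{N-k-\theta}{N-k}<1.
\]
Hence $N=k_0+1+k\ge2k+1$. Pass to a subsequence on which $k$ is constant or tends to infinity. In the second case, the variance tends to infinity and $F\to1/2$. In the first case,
\[
F\to\Pr(\mathrm{Poisson}(k+\theta)\le k)=\Pr(\mathrm{Gamma}(k+1,1)>k+\theta).
\]

For $k=0$, the limit is $e^{-\theta}$, which gives $-\mu V\le\kappa$. For $k\ge1$, the gamma density is at most $k^ke^{-k}/k!\le e^{-1}$, and its median is at most $k+\log2$ \citep{choi1994}. Therefore
\[
-\mu V\le(2\theta-1)\,\frac2e\,(\log2-\theta)_+\le\frac{(\log2-1/2)^2}e<0.014<\kappa.
\]

For sharpness, let $\theta=0.594\ldots$ attain $\kappa$, and take the profile
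\begin{equation}
m_j=1\quad\Bigl(j\le\frac{n-1}2\Bigr),\qquad
m_j=-1+\frac{4\theta}{n+1}\quad\Bigl(j>\frac{n-1}2\Bigr).
\label{eq:poisson}
\end{equation}
It has $\mu=2\theta-1$ and $V\to1-2e^{-\theta}$. It also satisfies $m_j-\bar m\ge-1$.\qed

\section{Proofs for the size of the floor}
\subsection{Upper bounds in both norms}
Let $z=\nabla f(x_\tau)/R$ and $Y=\sum_k\varphi(z_k)$. Lemma~\ref{lem:vote}(a) and Lemma~\ref{lem:avg} with $\Phi=f$ give
\begin{equation}
\E Y\le C\Bigl(\frac{A+\rho}R+dP\Bigr).
\label{eq:Y}
\end{equation}
If $|z_k|\le n^{-1/2}$, then $z_k^2\le2\varphi(z_k)/\sqrt n$. Otherwise, $|z_k|\le2\varphi(z_k)$ and $z_k^2\le2u\varphi(z_k)$. Thus
\begin{equation}
\normone z\le\frac{\sqrt{2dY}}{n^{1/4}}+2Y,\qquad
\norm z\le\frac{\sqrt{2Y}}{n^{1/4}}+\min\bigl\{2Y,\sqrt{2uY}\bigr\}.
\label{eq:norms}
\end{equation}
Both right sides are concave and increasing in $Y$, so Jensen's inequality applies. Also $P=\sqrt n\,\zeta^2\le\zeta$. For $\beta=1$ we obtain \eqref{eq:upper}. For any $\beta$, letting $K\to\infty$ gives $\Fl_1\le CdR\zeta$ and the upper bound on $\Fl_2$ in Theorem~\ref{thm:l2}.

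\subsection{Proof of Theorem~\ref{thm:l1}}
By \eqref{eq:Gamma}, every uphill and downhill pair gives
\begin{equation}
\Gamma\ge b\,\frac{av}{av+bw}.
\label{eq:pair}
\end{equation}
Use the profile of Lemma~\ref{lem:vote}(c) and $m'=\zeta\one$. Then $av\ge cP$, and $bw\le P$ by \eqref{eq:unan}. Hence $\Gamma\ge c\zeta$, which proves \eqref{eq:order}.

For the sharp upper bounds, we bound $H(m)=\bar m(1-\lambda V(m))$ over profiles with $\mu\ge0$. All error terms below are uniform in the profile.

\paragraph{The radius $R=G$.}
Let $c_*=\frac12(\pi/2)^{1/4}\sqrt\kappa$. Take the profile \eqref{eq:poisson} and $m'=b\one$ with $b=2c_*n^{-3/4}$. Then $av\sim\kappa/n$, and $bw\sim\sqrt{2n/\pi}\,b^2=\kappa/n$ by \eqref{eq:unan}. Hence \eqref{eq:pair} gives $\Gamma\ge(c_*-o(1))n^{-3/4}$.

For the upper bound, take $\lambda=c_*n^{1/4}/\kappa$. If $\mu\le n^{1/8}$, Lemma~\ref{lem:sharp} gives $H\le n^{-7/8}+c_*n^{-3/4}$. If $V\ge1/\lambda$, then $H\le0$.

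In the remaining case, $\mu>n^{1/8}$ and $V<1/\lambda$. For large $n$, Chebyshev's inequality forces $\sigma>\mu/2$. Then \eqref{eq:BE} gives $\mu/\sigma=o(1)$, and hence
\[
V=(1+o(1))\sqrt{2/\pi}\,\frac\mu\sigma\ge(1-o(1))\sqrt{2n/\pi}\;\bar m.
\]
Maximizing the resulting quadratic in $\bar m$ yields
\[
H\le\frac{1+o(1)}{4\lambda\sqrt{2n/\pi}}=(c_*+o(1))\,n^{-3/4}.
\]
This proves \eqref{eq:sharp1}.

\paragraph{A fixed radius $R\ge1.01G$.}
Put $\delta=1-u^2>0.019$ and $y=\sigma^2/n\in[\delta,1]$. Define
\[
\chi(y)=\frac{(1-y)(y-\delta)}{3uy}.
\]
Its maximum is $\chi_0=(1-\sqrt\delta)^2/(3u)$, attained at $y=\sqrt\delta$. We must show that $n\Gamma\to\chi_0$.

Take $\lambda=\lambda_0\sqrt{\pi n/2}$ with $\lambda_0=\delta^{1/4}/\chi_0$. By \eqref{eq:large}, $H\le0$ when $\mu\ge\max\{B,4/\lambda_0\}$ and $n$ is large. We may therefore assume that $\mu$ is bounded. Expanding $\sum_j(u-m_j)(m_j+r)^2\ge0$ with $r=(1-y)/u$ gives
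\[
\frac1n\sum_jm_j^3\le ur(u-r)+o(1)=3y\chi(y)+o(1).
\]
Since $\nu=\mu-\sum_jm_j^3$, Lemma~\ref{lem:edge} implies
\[
nH\le\mu\Bigl(1-\lambda_0\frac{\mu-\chi(y)}{\sqrt y}\Bigr)+o(1)
\le\frac{(\omega+\lambda_0J(\omega))^2}{4\lambda_0}+o(1),
\]
where $\omega=y^{1/4}$ and $J(\omega)=\chi(\omega^4)/\omega\ge0$. Direct differentiation gives
\[
3uJ''(\omega)=-\omega^{-7}\bigl(6y^2-2(1+\delta)y+30\delta\bigr)<0,
\]
because $(1+\delta)^2<180\delta$. At $\omega_0=\delta^{1/8}$ we have $(\omega J)'=0$, so $J'(\omega_0)=-1/\lambda_0$. The concave function $\omega+\lambda_0J(\omega)$ is thus maximized at $\omega_0$, where it equals $2\omega_0$. Hence $nH\le\omega_0^2/\lambda_0+o(1)=\chi_0+o(1)$.

For the lower bound, fix $\mu\in(0,\chi_0)$ and let $r=(1-\sqrt\delta)/u<u$. Give $\lfloor nr/(u+r)\rfloor$ workers the mean $u$. Give the others a common mean so that the total is $\mu$; this mean tends to $-r$. Then $\nu/(3\sigma^2)\to-\chi_0$, so $V<0$ for large $n$ by Lemma~\ref{lem:edge}. Now \eqref{eq:cert} gives $n\Gamma\ge\mu$. This proves \eqref{eq:sharp2}.\qed

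\subsection{Proof of Theorem~\ref{thm:l2}}
The examples use a valley that is not aligned with the axes, as do the counterexamples for plain signSGD of \citet{karimireddy2019}.

\begin{lemma}\label{lem:valley}
Let $m^{(1)},\dots,m^{(d)}$ be profiles with averages $z_k\ge0$ and with $m_j^{(k)}-z_k\ge-u$. If $\sum_kz_kV(m^{(k)})<0$, then $\Fl_p^{\rm cvx}\ge R\lVert z\rVert_p$.
\end{lemma}

\begin{proof}
Let $h=R\norm z^2/L$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\min\{1,\max\{0,s/h\}\}$. Use exact gradients of
\[
f_j(x)=R\,\phi(\langle z,x\rangle)+R\sum_k(m_j^{(k)}-z_k)\,x_k.
\]
These functions are convex and $L$-smooth. They need not be bounded below individually, but their average $R\phi(\langle z,x\rangle)$ is minimized at the origin, where we start.

Coordinate $k$ has the profile $m^{(k)}-(1-\phi')z_k\one\in[-u,u]^n$. By monotonicity,
\[
-\langle z,\bV(x)\rangle\ge\delta_0:=-\sum_kz_kV(m^{(k)})>0\qquad\text{for all }x.
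\]
Take $\Phi(x)=\int_{\langle z,x\rangle}^\infty(1-\phi')\ge0$. Then $\langle\nabla\Phi,\bV\rangle\ge\delta_0(1-\phi')$. Lemma~\ref{lem:avg} gives $\E\phi'(\langle z,x_\tau\rangle)\to1$, and the claim follows from $\nabla f=R\phi'z$.
\end{proof}

\paragraph{Dimension at least two.}
Assign the profile of Lemma~\ref{lem:vote}(c) to $\lceil d/2\rceil$ coordinates. Their total contribution to $\sum_kz_kV(m^{(k)})$ is at most $-2c_2dP$, for a universal $c_2\in(0,1/2]$. Assign $b\one$ to $r\le\lfloor d/2\rfloor$ further coordinates, and zero to the rest. By \eqref{eq:unan}, Lemma~\ref{lem:valley} applies whenever
\[
b\le u\qquad\text{and}\qquad r\min\{b,\sqrt n\,b^2\}\le c_2dP.
\]
We make three choices.
\begin{itemize}
\item Taking $r=\lfloor d/2\rfloor$ and $b=\sqrt{c_2}\,\zeta$ gives $\normone z\ge cd\zeta$ and $\norm z\ge c\sqrt d\,\zeta$.
\item If $c_2dP\le u$, taking $r=1$ and $b=c_2dP$ gives $\norm z\ge cdP$.
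\item Otherwise, taking $r=\lfloor c_2dP/u\rfloor$ and $b=u$ gives $\norm z\ge c\sqrt{udP}$.
\end{itemize}
These match the upper bounds from \eqref{eq:Y} and \eqref{eq:norms}.

For even $d$ and $R=G$, fix $\varepsilon\in(0,1)$. Use \eqref{eq:poisson} in half of the coordinates and $2(1-\varepsilon)c_*n^{-3/4}\one$ in the other half. Lemma~\ref{lem:valley} applies for large $n$ and gives $\Fl_1^{\rm cvx}\ge(1-\varepsilon)c_*dGn^{-3/4}$.

\paragraph{Dimension one.}
Lemmas~\ref{lem:vote}(c) and~\ref{lem:valley} give the lower bound. For the upper bound, let $b=Cu^3/n$ be the threshold in Lemma~\ref{lem:vote}(b). By compactness, there is $v_0>0$ such that $V(m)\ge v_0$ whenever $\bar m\ge b$. Define
\[
\Phi'=\Sign(f')\,(|f'|-Rb)_+.
\]
Since $f$ is convex and bounded below, $\Phi'$ is nondecreasing and vanishes somewhere. Thus $\Phi$ is bounded below. Moreover, $\Phi'\bV\ge v_0|\Phi'|$. Lemma~\ref{lem:avg} gives $\E|\Phi'(x_\tau)|\to0$, so $\Fl_1^{\rm cvx}\le Rb$.\qed

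\section{Proofs for finite horizons}
\subsection{Proof of Theorem~\ref{thm:finite}}
The upper bound follows from \eqref{eq:Y} and \eqref{eq:norms}. For the lower bound, we use exact gradients. As observed by \citet{jiang2026}, SSVR-MV then has $v_t^j=\nabla f_j(x_t)$ for every $\beta$.

We construct one-dimensional instances with gap at most $\Delta_1=\Delta/d$ and sum $d$ copies. Put
\[
\alpha=\max\Bigl\{\frac{\Delta_1}{\eta K},L\eta\Bigr\}\ge\frac A{2d},\qquad
g=\frac1{32}\min\Bigl\{G,\ \sqrt{L\Delta_1},\ \max\Bigl\{\alpha,\frac{\sqrt{R\alpha}}{n^{1/4}}\Bigr\}\Bigr\}.
\]
Let $h=g/L$ and $w=\min\{1,\sqrt n\,g/R\}$, so that $gw\le\alpha/32$. In the first two instances all workers have the same objective. By \eqref{eq:unan}, each vote then has conditional mean at most $w$ in absolute value.

\paragraph{Small steps: $\alpha=\Delta_1/(\eta K)$.}
Take $f'(x)=\min\{g,\max\{0,Lx\}\}$ and $x_1=h+\Delta_1/(2g)$. The gap is $g^2/(2L)+\Delta_1/2\le\Delta_1$. The vote means lie in $[0,w]$. We can therefore couple the votes with independent fair signs $s_t^0\le s_t$ such that $\E(s_t-s_t^0)\le w$. For $t\le K$, symmetry and Markov's inequality give
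\[
\Pr\Bigl(\sum_{r<t}s_r^0\le0\Bigr)\ge\frac12,\qquad
\Pr\Bigl(\eta\sum_{r<t}(s_r-s_r^0)>\frac{\Delta_1}{2g}\Bigr)\le\frac{2gw}\alpha\le\frac1{16}.
\]
Hence $\Pr(x_t\ge h)\ge1/4$, and $\E|f'(x_\tau)|\ge g/4$.

\paragraph{Large steps: $\alpha=L\eta$.}
Take $f'(x)=\min\{g,\max\{-g,Lx\}\}$, $f(0)=0$ and $x_1=h$. Here $\Delta_1\le L\eta^2K$, so $h\le\eta\sqrt K/32$.

If $\eta>h/2$, one of any two consecutive iterates has $|x|\ge h/4$, and so does $x_1$. Thus $\E|f'(x_\tau)|\ge g/8$.

If $\eta\le h/2$, split the expected change in $f$ into its even and odd parts in the step. By convexity,
\[
\E[f(x_{t+1})-f(x_t)\mid x_t]\ge\tfrac12L\eta^2\,\one\{|x_t|\le h/2\}-\eta gw.
\]
The expected step points toward zero, so $\E x_{K+1}^2\le h^2+\eta^2K$. Consequently $\E f(x_{K+1})\le2g\eta\sqrt K$. Summing over $t$ gives
\[
\Pr(|x_\tau|\le h/2)\le\frac{2gw}{L\eta}+\frac{4h}{\eta\sqrt K}\le\frac3{16}.
\]
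Thus $\E|f'(x_\tau)|\ge g/4$.

\paragraph{Bias.}
Let $m$ be the profile of Lemma~\ref{lem:vote}(c), and put $g_1=\min\{R\bar m,\sqrt{L\Delta_1}\}$. Take
\[
f_j'(x)=\min\{g_1,\max\{0,Lx\}\}+R(m_j-\bar m),\qquad x_1=g_1/L.
\]
The expected vote is negative everywhere, so the iterates dominate a symmetric random walk started at $x_1$. Hence $\Pr(x_t\ge x_1)\ge1/2$, and $\E|f'(x_\tau)|\ge g_1/2$. Since $R\bar m\ge cG^3/(nR^2)$, the worst of these instances proves \eqref{eq:lower}.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
For every $\eta$, we have $A\ge2\sqrt{dL\Delta/K}$. The inequality $X+Y\ge X^{4/5}Y^{1/5}$ then gives, for every $R$,
\[
\frac{\sqrt{dRA}}{n^{1/4}}+\frac{dG^3}{nR^2}\ge(dG)^{3/5}\Bigl(\frac An\Bigr)^{2/5}
\ge\Bigl(\frac{d^4G^3L\Delta}{n^2K}\Bigr)^{1/5}.
\]
For large $K$, the right side is below both $dG$ and $\sqrt{dL\Delta}$. The lower bound follows from \eqref{eq:lower}.

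With the stated parameters and large $K$, we have $R\ge2G$, so $dR\zeta\asymp dG^3/(nR^2)$. The last two terms of \eqref{eq:upper} then have the claimed order, and $A=2\sqrt{dL\Delta/K}$ is of lower order.\qed

\end{document}
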